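\documentclass[12pt]{article}

\usepackage{latexsym}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsfonts}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cl}{\underline{c}}
\newcommand{\cu}{\overline{c}}
\newcommand{\al}{\underline{a}}
\newcommand{\au}{\overline{a}}
\newcommand{\la}{\lambda}
\newcommand{\ve}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\hf}{\hfill{$\Box$}}

\begin{document}
\parskip 0.2 cm

\begin{center}
{\bf \Large The Exact Range of Abel and Ces\`aro Limits in Discrete Optimal Control and the Least Duality Gap They Imply}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip
{\bf Abstract.} An example in \cite{S} shows that the Ces\`aro and Abel values of a compact discrete time optimal control problem can stay near $1/2$ and $3/4$, respectively, which forces a duality gap in an associated linear program. We determine all possible joint values of the lower and upper Ces\`aro and Abel limits at one initial state, for costs in $[0,1]$. If the Ces\`aro limit $c\in(0,1)$ exists, the Abel values accumulate between $c$ and $\Phi(c)=1-(1-c)c^{c/(1-c)}$. If the Abel limit $a\in(0,1)$ exists, the Ces\`aro values accumulate between $\Phi^{-1}(a)$ and a number $B(a)>a$ given by a moment problem. These bounds are sharp, and every possible case occurs for a system that switches between two increasing smooth diffeomorphisms of an interval. For problems with continuous value functions and two unequal limits, we obtain the best lower bound for the duality gap in terms of the limits and the maximal cost.

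\section{Introduction}

Let a control system in discrete time be given by
\begin{equation}\label{sys}
\begin{aligned}
&y(t+1)=f(y(t),u(t)),\quad t=0,1,\dots,\\
&y(0)=y_0,\quad y(t)\in Y,\quad u(t)\in U(y(t)).
\end{aligned}
\end{equation}
As in \cite{BGS}, the set $Y\subset\R^m$ is compact, $U(\cdot)$ is upper semicontinuous with compact values in a compact metric space, and $f$ is continuous. We put $G=\{(y,u):\,y\in Y,\ u\in U(y),\ f(y,u)\in Y\}$ and assume that for every $y\in Y$ there is $u$ with $(y,u)\in G$. A continuous cost $g:G\to\R$ defines the optimal values
$$
V_T(y_0)=\frac1T\min_{u(\cdot)}\sum_{t=0}^{T-1}g(y(t),u(t)),\qquad
h_\alpha(y_0)=(1-\alpha)\min_{u(\cdot)}\sum_{t=0}^{\infty}\alpha^tg(y(t),u(t)).
$$
We study the lower and upper {\em Ces\`aro} and {\em Abel limits}
\begin{equation}\label{four}
\begin{aligned}
&\cl=\liminf_{T\to\infty}V_T(y_0),&\qquad&\cu=\limsup_{T\to\infty}V_T(y_0),\\
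&\al=\liminf_{\alpha\uparrow1}h_\alpha(y_0),&&\au=\limsup_{\alpha\uparrow1}h_\alpha(y_0).
\end{aligned}
\end{equation}

Without control one has $\cl\le\al\le\au\le\cu$, and by the theorem of Hardy and Littlewood \cite{HL} the four numbers coincide as soon as $\al=\au$. Bishop, Feinberg and Zhang \cite{BFZ} showed that every pattern of equalities and strict inequalities compatible with these two facts occurs. With control, the Hardy--Littlewood theorem survives if the convergence is uniform in the initial state. This is due to Lehrer and Sorin \cite{LS}; see \cite{OV} for continuous time and \cite{Kh,Z} for games. At a single initial state the two limits may exist and differ \cite{LS,OV,QR}; a recent instance is in \cite{AP}. Shvartsman \cite{S} constructed a planar system \eqref{sys} with continuous value functions and $0\le g\le1$, for which $V_T(y_0)$ stays near $1/2$ and $h_\alpha(y_0)$ stays near $3/4$.

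The purpose of that example was to exhibit a duality gap in the linear program of Borkar, Gaitsgory and Shvartsman \cite{BGS}. The value $k^*(y_0)$ of this program is the infimum of $\int g\,d\gamma$ over probability measures $\gamma$ and finite nonnegative measures $\xi$ on $G$ such that, for all $\ph\in C(Y)$,
\begin{equation}\label{primal}
\begin{aligned}
&\int_G\big(\ph(f(y,u))-\ph(y)\big)\,d\gamma=0,\\
&\int_G\big(\ph(y_0)-\ph(y)\big)\,d\gamma+\int_G\big(\ph(f(y,u))-\ph(y)\big)\,d\xi=0.
\end{aligned}
\end{equation}
The dual value $d^*(y_0)$ is the supremum of the numbers $d$ for which there are $\psi,\eta\in C(Y)$ satisfying on $G$
\begin{equation}\label{dual}
g(y,u)+\psi(y_0)-\psi(y)+\eta(f(y,u))-\eta(y)\ge d,\qquad \psi(f(y,u))\ge\psi(y).
\end{equation}
By Proposition 2.3 and Theorem 3.1 of \cite{BGS},
\begin{equation}\label{bgs}
d^*(y_0)\le\min\{\cl,\al\},\qquad \max\{\cu,\au\}\le k^*(y_0),
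\end{equation}
where the second inequality assumes that all the functions $V_T(\cdot)$ and $h_\alpha(\cdot)$ are continuous. Analogous bounds in continuous time and for stochastic systems are given in \cite{GS} and \cite{AGG}.

In this paper we ask which numbers can take the place of $1/2$ and $3/4$, and how large a duality gap they force. To fix the scale we assume that
\begin{equation}\label{norm}
g\le1\ \hbox{ on }G,\qquad d^*(y_0)\ge0.
\end{equation}
This holds if $0\le g\le1$. It is also no loss of generality. If $d^*(y_0)=\max g$, all four limits equal $\max g$, and otherwise an affine change of the cost gives $\max g=1$ and $d^*(y_0)=0$.

We prove (Theorem 2) that the quadruples \eqref{four} of problems satisfying \eqref{norm} are exactly the solutions of
\begin{equation}\label{range}
0\le\cl\le\cu\le1,\qquad \cl\le\al\le\Phi(\cl),\qquad \Theta(\cl,\cu,\al)\le\au\le\Phi(\cu).
\end{equation}
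Here
\begin{equation}\label{Phi}
\Phi(c)=1-(1-c)\,c^{c/(1-c)}\quad(0<c<1),\qquad \Phi(0)=0,\quad\Phi(1)=1,
\end{equation}
and $\Theta$ is the value of the max-min problem \eqref{Theta} in three real variables. Each solution occurs together with $d^*(y_0)=0$ and any prescribed $k^*(y_0)\in[\max\{\cu,\au\},1]$. One state variable and two controls are enough: all cases are realized by arbitrarily small $C^\infty$ perturbations of one pair of increasing diffeomorphisms of an interval. In fact, these perturbations reproduce up to $o(1)$ the values $V_T(y_0)$ and $h_\alpha(y_0)$ of every problem satisfying \eqref{norm}, and we describe all the pairs of functions that arise (Theorem 1).

When one of the two limits exists, \eqref{range} yields sharp pointwise substitutes for the Tauberian theorem (Corollary 1). For instance, if $h_\alpha(y_0)\to3/4$, then the limit points of $V_T(y_0)$ lie between $1/2$ and $B(3/4)\approx0.867$, and both ends can be limit points in the same problem. We also find the least duality gap compatible with two unequal limits when the value functions are continuous (Corollary 2). For the limits $1/2$ and $3/4$ and $\max g=1$ it equals $3/4$, whereas \eqref{bgs} gives $1/4$.

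Several ingredients come from earlier work. The inequality $\cl\le\al$ is standard (see \cite{LS,OV}). The pairs $(c,\Phi(c))$ with $c\le1/2$ appear, in another parametrization, in the examples of \cite{OV} and \cite{S}, and the same maximization occurs in \cite[Lemma 1]{BFZ}; our results show that these pairs are extremal. The device of letting the controller choose one of countably many cost sequences goes back to \cite{LS,MS}, and widely separated time scales are used as in \cite{BFZ}. The arguments with sign changes are classical in the theory of moment problems \cite{KN,KrN}.

\section{Range of the Limits}

We proceed in steps. First we compare the Ces\`aro and Abel means of a single cost in continuous time. Then we minimize over an arbitrary family of such costs. Finally, we show that these families and the systems \eqref{sys} produce the same asymptotics.

\subsection{Continuous Time Uncontrolled Problem}

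We describe a running cost with values in $[0,1]$ by its integral. A {\em profile} is a nondecreasing $1$-Lipschitz function $F$ on $[0,\infty)$ with $F(0)=0$. The set $\cP$ of profiles is convex, closed under pointwise suprema and infima, and compact with respect to locally uniform convergence. For $T,\la>0$ the means
$$
C_F(T)=\frac{F(T)}{T},\qquad A_F(\la)=\la\int_0^\infty e^{-\la t}F'(t)\,dt=\la^2\int_0^\infty e^{-\la t}F(t)\,dt
$$
are jointly continuous in their arguments and increase with $F$. An inequality such as $A_F\ge a$ is understood to hold on all of $(0,\infty)$. For $\sigma>0$ the dilation $F^\sigma(t)=\sigma F(t/\sigma)$ is a profile, and
$$
C_{F^\sigma}(T)=C_F(T/\sigma),\qquad A_{F^\sigma}(\la)=A_F(\sigma\la).
$$

For $p,r\in[0,\infty]$ let
$$
E_{p,r}(t)=\max\{\min(t,p),\,t-r\},\qquad\hbox{so that}\quad A_{E_{p,r}}(\la)=1-e^{-\la p}+e^{-\la(p+r)}.
$$
This is the profile of the cost that equals $0$ on $(p,p+r)$ and $1$ elsewhere. It depends continuously on $(p,r)\in[0,\infty]^2$. Every profile satisfies
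\begin{equation}\label{major}
F\le E_{F(T),\,T-F(T)}\quad\hbox{for all }T>0.
\end{equation}
Put $P_c=E_{c,1-c}$ for $c\in[0,1]$. For $0<c<1$ the minimum of $A_{P_c}(\la)=1-e^{-c\la}+e^{-\la}$ is attained at $e^{-\la}=c^{1/(1-c)}$. Thus, for all $c\in[0,1]$,
\begin{equation}\label{Pc}
C_{P_c}\ge c,\qquad C_{P_c}(1)=c,\qquad \inf_{\la>0}A_{P_c}(\la)=\Phi(c).
\end{equation}
The logarithmic derivative of $c^{c/(1-c)}$ is $(\ln c+1-c)/(1-c)^2<0$, so this function decreases from $1$ to $1/e$ on $(0,1)$. Hence $\Phi$ is an increasing homeomorphism of $[0,1]$, and $\Phi(c)>c$ on $(0,1)$.

For $L\in\cP$ denote
$$
L_{p,r}=\max\{L,E_{p,r}\}.
$$
The next proposition allows us to replace an arbitrary profile above $L$ by one of these. Part (b) is an instance of the cut criterion of \cite{KN}.

{\bf Proposition 1.} {\em Let $F,L\in\cP$ and $F\ge L$.

{\rm (a)} The function $H=L_{p,r}-F$ is nonnegative on the initial interval $\{t:F(t)<p\}$ and on the terminal interval $\{t:t-F(t)>r\}$, and is nonpositive elsewhere.

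{\rm (b)} If $A_{L_{p,r}}-A_F$ vanishes together with its derivative at some $\la>0$, then $A_{L_{p,r}}\ge A_F$.

{\rm (c)} For every $\la>0$ there are $p,r\in[0,\infty]$ such that $A_{L_{p,r}}\ge A_F$, with equality at $\la$.}

{\bf Proof.} (a) On the first interval $F\le\min(t,p)$, and on the second $F<t-r$. At the remaining points $F\ge\max\{L,p,t-r\}$.

(b) The assumption means that
\begin{equation}\label{twomom}
\int_0^\infty e^{-\la t}H(t)\,dt=0,\qquad\int_0^\infty te^{-\la t}H(t)\,dt=0.
\end{equation}
We may suppose that $H\not\equiv0$. Then $H$ changes sign at least twice. By (a), there are $0<\tau_1<\tau_2<\infty$ such that $H\le0$ on $[\tau_1,\tau_2]$ and $H\ge0$ elsewhere. Given $\mu>0$, let $\ell$ be the affine function that agrees with the convex function $e^{(\la-\mu)t}$ at $\tau_1$ and $\tau_2$. Then
$$
\int_0^\infty e^{-\mu t}H(t)\,dt=\int_0^\infty\big(e^{(\la-\mu)t}-\ell(t)\big)e^{-\la t}H(t)\,dt\ge0.
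$$

(c) We have $L_{0,\infty}=L\le F$ and $L_{\infty,r}(t)=L_{p,0}(t)=t\ge F(t)$. Hence there is $r_0$ such that the first equality in \eqref{twomom} holds for $(p,r)=(0,r_0)$, and for every $r\in[r_0,\infty]$ it holds for some $p$. Two ordered profiles with the same Abel mean at $\la$ coincide, so the resulting $H$ is determined by $r$. By compactness of $[0,\infty]$, it depends continuously on $r$.

By (a), for $r=r_0$ the function $H$ is first nonpositive and then nonnegative, so the second integral in \eqref{twomom} is nonnegative. For $r=\infty$ the signs are reversed, and this integral is nonpositive. It therefore vanishes for some $r$, and (b) applies. \hf

We can now define $\Theta$. For $c,b,a\in[0,1]$ take
\begin{equation}\label{L}
L(t)=\max\{ct,\ \min(b,\,t-1+b)\}
\end{equation}
and put
\begin{equation}\label{Theta}
\Theta(c,b,a)=\sup_{\la>0}\ \min\big\{A_{L_{p,r}}(\la):\ p,r\in[0,\infty],\ A_{L_{p,r}}\ge a\big\}.
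\end{equation}
Here $L_{p,r}$ is piecewise linear, so $A_{L_{p,r}}$ is a finite sum of exponentials. The function \eqref{L} is the least profile with $C_L\ge c$ and $L(1)\ge b$. Consequently, by Proposition 1(c),
\begin{equation}\label{ThetaK}
\begin{aligned}
&\Theta(c,b,a)=\sup_{\la>0}\ \min_{F\in\cK(c,b,a)}A_F(\la),\\
&\cK(c,b,a):=\{F\in\cP:\ C_F\ge c,\ F(1)\ge b,\ A_F\ge a\}.
\end{aligned}
\end{equation}
Thus $\Theta$ is nondecreasing in each argument. Using a linear profile, we get
\begin{equation}\label{triv}
a\le\Theta(c,b,a)\le\max\{c,b,a\}.
\end{equation}
By \eqref{major} and \eqref{Pc}, $A_F\ge a$ implies $C_F\ge\Phi^{-1}(a)$. Therefore
\begin{equation}\label{free}
\Theta(\Phi^{-1}(a),b,a)=\Theta(0,b,a).
\end{equation}

To treat problems in which the Abel limit exists, we need to know when $\Theta(0,b,a)=a$.

{\bf Proposition 2.} {\em For every $a\in(0,1)$ the system
\begin{equation}\label{mom}
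1+\sum_{i=1}^4(-1)^ie^{-t_i}=a,\qquad \sum_{i=1}^4(-1)^i\,t_i^{\,j}\,e^{-t_i}=0,\quad j=1,2,3,
\end{equation}
has exactly one solution with $0<t_1<t_2<t_3<t_4$. The number
$$
B(a):=1-\frac{t_2-t_1}{t_3}
$$
satisfies $a<B(a)<1$.}

{\bf Proposition 3.} {\em Let $a\in(0,1)$ and $b\in[0,1]$. Then $\Theta(0,b,a)=a$ if and only if $b\le B(a)$.}

The proofs of these two propositions are given in the Appendix. As a numerical illustration, for $a=3/4$ the solution of \eqref{mom} is approximately $(0.408,\,0.794,\,2.906,\,4.037)$, which gives $B(3/4)\approx0.867$.

\subsection{Continuous Time Controlled Problem}

Now let the controller choose a profile from a nonempty family $\cF\subset\cP$. The {\em values} of the family are
$$
v(T)=\inf_{F\in\cF}C_F(T),\qquad w(\la)=\inf_{F\in\cF}A_F(\la).
$$
Its {\em limits} $\cl,\cu,\al,\au$ are the lower and upper limits of $v(T)$ as $T\to\infty$ and of $w(\la)$ as $\la\downarrow0$.

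{\bf Proposition 4.} {\em Two functions $v,w$ are the values of a family if and only if
\begin{equation}\label{normal}
v(T)=\frac{L(T)}{T},\qquad w(\la)=\inf_{(p,r)\in\Sigma}A_{L_{p,r}}(\la)
\end{equation}
for some $L\in\cP$ and some set $\Sigma\subset[0,\infty]^2$ that contains the points $(L(T),T-L(T))$, $T>0$.}

{\bf Proof.} Given $\cF$, let $L=\inf_{F\in\cF}F$ and $\Sigma=\{(p,r):A_{L_{p,r}}\ge w\}$. Proposition 1(c), applied to each $F\in\cF$, gives \eqref{normal}. Letting $F(T)$ tend to $L(T)$ in \eqref{major}, we see that $(L(T),T-L(T))\in\Sigma$. Conversely, given $L$ and $\Sigma$, take $\cF=\{L_{p,r}:(p,r)\in\Sigma\}$. The infimum of this family is $L$, since $L_{p,r}(T)=L(T)$ for $(p,r)=(L(T),T-L(T))$. \hf

{\bf Proposition 5.} {\em The limits of every family satisfy \eqref{range}.}

{\bf Proof.} The first chain of inequalities is clear. For $F\in\cF$,
$$
A_F(\la)=\int_0^\infty se^{-s}C_F(s/\la)\,ds\ge\int_0^\infty se^{-s}v(s/\la)\,ds,
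$$
and Fatou's lemma gives $\al\ge\cl$. By \eqref{major},
$$
w(\la/T)\le1-e^{-\la v(T)}+e^{-\la}\quad\hbox{for all }\la,T>0.
$$
Take the lower or the upper limit as $T\to\infty$, and then the infimum over $\la$. In view of \eqref{Pc}, this gives $\al\le\Phi(\cl)$ and $\au\le\Phi(\cu)$.

Finally, fix $\la>0$ and choose $T_n\to\infty$ with $v(T_n)\to\cu$. Let $F_n\in\cF$ satisfy $A_{F_n}(\la/T_n)\le w(\la/T_n)+1/n$. The profiles $\tilde F_n(t)=F_n(T_nt)/T_n$ satisfy
$$
C_{\tilde F_n}(t)\ge v(T_nt),\qquad A_{\tilde F_n}(\mu)\ge w(\mu/T_n)\qquad\hbox{for all }t,\mu>0.
$$
Hence any limit point $F$ of $\tilde F_n$ belongs to $\cK(\cl,\cu,\al)$, and $A_F(\la)\le\au$. Since $\la$ was arbitrary, \eqref{ThetaK} gives $\Theta(\cl,\cu,\al)\le\au$. \hf

{\bf Proposition 6.} {\em Any four numbers satisfying \eqref{range} are the limits of a family.}

{\bf Proof.} Note that $\al\le\au$ by \eqref{triv}. Let $\cG=\{F\in\cP:\,C_F\ge\cl,\ A_F\ge\al\}$ and $s_i=4^{i^2}$, $i\ge1$. Let $\cF$ consist of the profiles $F\in\cG$ that satisfy all the conditions
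$$
(Q_i)\qquad C_F(s_i)\ge\cu-1/i\ \hbox{ if $i$ is odd},\qquad A_F(1/s_i)\ge\au-1/i\ \hbox{ if $i$ is even}.
$$
This family contains $F(t)=t$, and its four limits are at least $\cl,\cu,\al,\au$, respectively. To prove the opposite inequalities, we show that at most one of the conditions $(Q_i)$ matters at any given time scale.

Put $T_j=\sqrt{s_js_{j+1}}$, and let $T\in[T_{j-1},T_j]$ with $j\ge2$. For $i\ne j$ we have
\begin{equation}\label{sep}
\max\{s_i/T,\ T/s_i\}\ge2^{2\max(i,j)-1}\ge ij.
\end{equation}
If $T=T_j$, this also holds for $i=j$. The profile $E=E_{1/j,\,j}$ satisfies $C_E(s)=1$ for $s\le1/j$, and for all $s>0$
$$
C_E(s)\ge1-j/s,\qquad A_E(1/s)=1-e^{-1/(js)}\big(1-e^{-j/s}\big)\ge1-\min\{js,\ j/s\}.
$$
So the dilation $E^T$ satisfies $(Q_i)$ whenever \eqref{sep} holds. Also, $C_E(1)$ and $A_E(1)$ do not exceed $2/j$.

Let $F\in\cG$, and suppose that $F$ satisfies $(Q_j)$ or that $T=T_j$. Then $\max\{F,E^T\}\in\cF$. Since $\max\{F,E^T\}\le F+E^T$, we obtain
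\begin{equation}\label{loc}
v(T)\le C_F(T)+2/j,\qquad w(1/T)\le A_F(1/T)+2/j.
\end{equation}
It remains to choose $F$ in \eqref{loc}.

Let $T=T_j$. Since $\cl\le\al\le\Phi(\cl)$, both $(P_{\cl})^T$ and $F(t)=\al t$ belong to $\cG$. They give $v(T_j)\le\cl+2/j$ and $w(1/T_j)\le\al+2/j$.

Let $T\in[T_{j-1},T_j]$ be arbitrary. Since $\au\le\Phi(\cu)$, the profile $(P_{\cu})^T$ belongs to $\cF$, so $v(T)\le\cu$. If $j$ is even, take $F(t)=\au t$. If $j$ is odd, use $\Theta(\cl,\cu,\al)\le\au$ to find $\tilde F\in\cK(\cl,\cu,\al)$ with $A_{\tilde F}(s_j/T)\le\au$, and take $F=\tilde F^{s_j}$. In both cases $F\in\cG$ satisfies $(Q_j)$, and \eqref{loc} gives $w(1/T)\le\au+2/j$. \hf

\subsection{Discrete Time Controlled System}

We return to \eqref{sys}. Under \eqref{norm} the cost may be negative, but the dual problem shows that this has no asymptotic effect.

{\bf Proposition 7.} {\em If \eqref{norm} holds, there is a family whose values satisfy
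\begin{equation}\label{equiv}
\lim_{T\to\infty}\big(V_T(y_0)-v(T)\big)=0,\qquad\lim_{\alpha\uparrow1}\big(h_\alpha(y_0)-w(-\ln\alpha)\big)=0.
\end{equation}}

{\bf Proof.} For an infinite admissible process starting at $y_0$, let $S$ be its accumulated cost, that is, the continuous function with $S(0)=0$ and slope $g(y(t),u(t))$ on $(t,t+1)$. Every finite admissible process extends to an infinite one. Hence, with minima over all such $S$,
\begin{equation}\label{S}
V_T(y_0)=\min_S\frac{S(T)}{T},\qquad h_{e^{-\la}}(y_0)=\min_S\la^2\int_0^\infty e^{-\la t}S(t)\,dt.
\end{equation}
If $d,\psi,\eta$ satisfy \eqref{dual}, then $\psi(y(t))\ge\psi(y_0)$ for all $t$. Summing the first inequality in \eqref{dual} along the process, we get
\begin{equation}\label{window}
S(t)-S(s)\ge d\,(t-s)-2\max|\eta|\quad\hbox{for integers }0\le s\le t.
\end{equation}
For any $\ve>0$ we may take $d=-\ve$. Thus there is a constant $M_\ve$, independent of the process, such that $S(s)-S(t)\le\ve t+M_\ve$ for all real $0\le s\le t$. Since $g\le1$, the function $F(t)=\max_{s\le t}S(s)$ is a profile, and
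$$
0\le F(t)-S(t)\le\ve t+M_\ve.
$$
By \eqref{S}, the family of all these profiles satisfies \eqref{equiv}. \hf

The function $Tv(T)$ is $1$-Lipschitz, so the lower and upper limits of $v$ along the integers and along the reals agree. Therefore \eqref{equiv} implies that the problem and the family have the same four limits.

\subsection{Smooth System on an Interval}

For the converse we use one fixed system. Let
\begin{equation}\label{model}
Y=[-3,6],\qquad U(y)=\{0,1\},\qquad f(y,u)=f_u(y),\qquad y_0=13/3.
\end{equation}
Here $f_0,f_1$ are increasing $C^\infty$ diffeomorphisms of $\R$ that fix $-3$ and $6$ and satisfy
$$
\begin{aligned}
&f_0(y)=3y\ \hbox{ on }[-\tfrac12,1],\qquad f_0(\tfrac72)=\tfrac72,\qquad f_0(y)=\tfrac13(y+10)\ \hbox{ on }[4,5],\\
&f_1(y)=y-2\ \hbox{ on }[0,5].
\end{aligned}
$$
The cost $g=g(y)$ is a $C^\infty$ function with values in $[0,1]$, equal to $0$ on $[0,\frac13]$ and to $1$ outside $(-\frac12,\frac23)$.

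By a {\em perturbation} of \eqref{model} we mean the same problem with $f_1$ replaced by an increasing $C^\infty$ diffeomorphism $\tilde f_1$ that equals $f_1$ outside $[4,5]$. The set $Y$ is invariant under both controls. Hence, for every perturbation, $V_T(\cdot)$ is a minimum of finitely many continuous functions and $h_\alpha(\cdot)$ is a uniform limit of such minima. In particular, both are continuous.

{\bf Proposition 8.} {\em Let $\cF$ be a family with values $v,w$ and upper limits $\cu,\au$, and let $\max\{\cu,\au\}\le k\le1$. There are perturbations of \eqref{model}, with $\tilde f_1$ arbitrarily close to $f_1$ in $C^\infty$, for which \eqref{equiv} holds, $d^*(y_0)=0$ and $k^*(y_0)=k$.}

{\bf Proof.} The controller will wait for $n$ steps and then jump to a point whose ternary digits encode a profile $F_n$. From then on, one of the two controls reads these digits, and the other leads to a set where the cost is $1$ forever.

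{\em The dynamics.} The set $D=[-3,-\frac12]\cup[1,\frac32]\cup[3,\frac72]$ is invariant under both maps, and $g=1$ on $D$. Let $K\subset[0,1]$ be the Cantor set of numbers with ternary digits $0$ and $2$. Call the control $0$ {\em regular} on $K$, and the control $1$ regular on $2+K$. On both sets the other control leads to $D$.

Let $y\in K$, and apply regular controls. If the first digit of $y$ is $0$, it is erased in one step, $y\mapsto3y$, at cost $0$. If it is $2$, it is erased in two steps, $y\mapsto3y\mapsto3y-2$, each at cost $1$.

The orbit of $y_0$ under $f_0$ is $y_n=5-2\cdot3^{-n-1}$. All the digits of $y_n-4$ are $2$, except for a $0$ in place $n+1$. Fix a large integer $N$, and let $z_n\in K$, $n\ge0$, be any points whose digits begin with
\begin{equation}\label{prefix}
\underbrace{2\dots2}_{n}\ 0\ \underbrace{2\dots2}_{n^2+N}\ \underbrace{0\dots0}_{n}.
\end{equation}
Then $|z_n-y_n+4|\le3^{-n-1-n^2-N}$. Take $\chi\in C^\infty(\R)$ supported in $[-\frac12,\frac12]$ with $\chi(0)=1$, and put
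$$
\tilde f_1(y)=f_1(y)+\sum_{n=0}^\infty(z_n-y_n+4)\,\chi\big(3^{n+1}(y-y_n)\big).
$$
The terms have disjoint supports in $(4,5)$, and the $C^q$ norm of the $n$th term is at most $3^{(q-1)(n+1)-n^2-N}\|\chi\|_{C^q}$. So the series converges in every $C^q$, and its sum tends to zero in $C^\infty$ as $N\to\infty$, uniformly in the choice of the $z_n$. For large $N$ we obtain a perturbation with $\tilde f_1(y_n)=2+z_n$.

Call {\em branch $n$} the process that uses the control $0$ until it reaches $y_n$, then the control $1$, and regular controls afterwards. Let $S_n$ be its accumulated cost. Any other process from $y_0$ either never uses the control $1$ and pays $1$ at every step, or follows a branch for a while and then enters $D$. In both cases its costs are, term by term, at least those of a branch. Thus only the functions $S_n$ are needed in \eqref{S}.

{\em The digits.} Let $F_0,F_1,\dots$ be profiles, to be chosen below. Branch $n$ finishes reading \eqref{prefix} at time $\ell_n=2n^2+4n+2N+3$. The last $n$ zeros of \eqref{prefix} are read after time $n^2$, so $S_n(t)\ge t-1-\sqrt t$ for $t\le\ell_n$. We choose the remaining digits of $z_n$ one at a time. For $t\ge\ell_n$ put
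$$
e_n(t)=S_n(t)-S_n(\ell_n)-F_n(t)+F_n(\ell_n).
$$
If a new digit is needed at time $t$, take $2$ when $e_n(t)\le0$ and $0$ otherwise. The first choice increases $e_n$ by an amount in $[0,2]$, and the second decreases it by an amount in $[0,1]$. Hence $-1\le e_n\le2$, and
\begin{equation}\label{track}
F_n(t)-2-\sqrt t\le S_n(t)\le F_n(t)+\ell_n+2\quad\hbox{for all }t\ge0.
\end{equation}

{\em The profiles.} For odd $n$ let $F_n(t)=k_nt$, where $k_n\in[k,1]$ are rational and $k_n\to k$.

Since $\cP$ is compact, there are $\ve_j\to0$ such that $\cP$ is a union of $j$ sets of diameter at most $\ve_j$ in the pseudometric
$$
\max_{1\le s\le2}\big(|C_F(s)-C_{\tilde F}(s)|+|A_F(1/s)-A_{\tilde F}(1/s)|\big).
$$
Apply this to the dilations of the members of $\cF$ by the factor $2^{-j}$. We find a set $\cF_j\subset\cF$ of at most $j$ profiles such that, for $2^j\le T\le2^{j+1}$,
$$
\min_{F\in\cF_j}C_F(T)\le v(T)+\ve_j,\qquad\min_{F\in\cF_j}A_F(1/T)\le w(1/T)+\ve_j.
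$$
Replace each $F\in\cF_j$ by $\max\{F(t),t-4^j\}$. For the same $T$, this leaves $C_F(T)$ unchanged and increases $A_F(1/T)$ by at most $\exp(-2^{j-1})$. List the modified members of $\cF_1,\cF_2,\dots$ consecutively as $F_0,F_2,F_4,\dots$

The profiles coming from $\cF_j$ have indices $n\le j(j+1)$, so for them $\ell_n=O(j^4)=o(2^j)$. The upper bound in \eqref{track} now gives
$$
V_T(y_0)\le v(T)+o(1),\qquad h_{e^{-\la}}(y_0)\le w(\la)+o(1).
$$
The lower bound in \eqref{track} is uniform in $n$ and gives
$$
V_T(y_0)\ge\min\{v(T),k\}-o(1),\qquad h_{e^{-\la}}(y_0)\ge\min\{w(\la),k\}-o(1).
$$
Since $k\ge\max\{\cu,\au\}$, this proves \eqref{equiv}.

{\em The dual value.} We have $d^*(y_0)\ge0$ because $g\ge0$. Branch $n$ contains $n$ consecutive steps of zero cost. By \eqref{window}, every solution of \eqref{dual} satisfies $nd\le2\max|\eta|$ for all $n$. Hence $d^*(y_0)=0$.

{\em The primal value.} Let $n$ be odd. At the times when a digit is chosen, $e_n$ takes finitely many values, and each value determines the next digit and the next value. So branch $n$ is periodic from some time $s$ on, with some period $q$, and its mean cost over a period is $k_n$ by \eqref{track}. Let $\delta_t$ be the unit mass at the point $(y(t),u(t))$ of this branch. The measures
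$$
\gamma=\frac1q\sum_{t=s}^{s+q-1}\delta_t,\qquad\xi=\frac1q\sum_{t=s}^{s+q-1}\ \sum_{\tau=0}^{t-1}\delta_\tau
$$
satisfy \eqref{primal} (cf.\ \cite[Proposition 2.4]{BGS}). Thus $k^*(y_0)\le k_n$, and so $k^*(y_0)\le k$.

Conversely, let $(\gamma,\xi)$ satisfy \eqref{primal}. These constraints are equalities between finite measures on $Y$, so they hold for all bounded Borel $\ph$. Let $R(y)$ be the countable set of states reachable from $y$, including $y$. Its indicator function does not decrease under either control. Taking the indicator of $R(y_0)$ in the second constraint, we see that $\gamma$ is concentrated on the countable set $R(y_0)\times\{0,1\}$. If $(y,u)$ is an atom of $\gamma$, the first constraint with the indicator of $R(f(y,u))$ shows that $y\in R(f(y,u))$. Thus every atom lies on a cycle reachable from $y_0$.

Such a cycle either lies in $D$ or avoids $D$. In the second case it contains no point $y_n$ and uses only regular controls, so it is the periodic part of a branch. Distinct cycles of this kind are disjoint. The first constraint, with indicators of single points, shows that $\gamma$ is uniform on each of them. By \eqref{track}, the mean cost of such a cycle is $\lim_{t\to\infty}F_n(t)/t$, which is $k_n$ or $1$. Since $g=1$ on $D$, we conclude that $\int g\,d\gamma\ge k$. \hf

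\subsection{Main Results}

We first describe the asymptotic behavior of the two value functions.

{\bf Theorem 1.} {\em For real functions $V(T)$, $T=1,2,\dots$, and $h(\alpha)$, $0<\alpha<1$, the following statements are equivalent.

{\rm (a)} There is a problem satisfying \eqref{norm} for which $V_T(y_0)-V(T)\to0$ as $T\to\infty$ and $h_\alpha(y_0)-h(\alpha)\to0$ as $\alpha\uparrow1$.

{\rm (b)} There are a profile $L$ and a set $\Sigma\subset[0,\infty]^2$, containing the points $(L(t),t-L(t))$ for all $t>0$, such that
$$
V(T)=\frac{L(T)}{T}+o(1),\qquad h(\alpha)=\inf_{(p,r)\in\Sigma}A_{L_{p,r}}(-\ln\alpha)+o(1).
$$

{\rm (c)} A problem as in {\rm (a)} can be found among arbitrarily $C^\infty$-small perturbations of \eqref{model}.}

{\bf Proof.} Propositions 7 and 4 show that (a) implies (b). Propositions 4 and 8, with $k=1$, show that (b) implies (c). Clearly (c) implies (a). \hf

The next theorem answers the question posed in the Introduction.

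{\bf Theorem 2.} {\em {\rm (a)} The limits \eqref{four} of every problem satisfying \eqref{norm} obey the inequalities
$$
0\le\cl\le\cu\le1,\qquad \cl\le\al\le\Phi(\cl),\qquad \Theta(\cl,\cu,\al)\le\au\le\Phi(\cu).
$$

{\rm (b)} Let four numbers obey these inequalities, and let $\max\{\cu,\au\}\le k\le1$. Then there are arbitrarily $C^\infty$-small perturbations of \eqref{model} that have these four limits, $d^*(y_0)=0$ and $k^*(y_0)=k$.}

{\bf Proof.} Part (a) follows from Propositions 7 and 5, and part (b) from Propositions 6 and 8. \hf

If \eqref{primal} is feasible, then $k^*(y_0)\le\max g$. Thus, for problems with continuous value functions and a feasible linear program, Theorem 2 and \eqref{bgs} give all the relations between the four limits, $d^*(y_0)$, $k^*(y_0)$ and $\max g$.

{\bf Corollary 1.} {\em Consider problems satisfying \eqref{norm}.

{\rm (a)} If $V_T(y_0)\to c$, then $c\le\al\le\au\le\Phi(c)$, and every such triple with $c\in[0,1]$ occurs. In particular, $(c,a)\in[0,1]^2$ is a pair of Ces\`aro and Abel limits if and only if $c\le a\le\Phi(c)$.

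{\rm (b)} If $h_\alpha(y_0)\to a\in(0,1)$, then $\Phi^{-1}(a)\le\cl\le a$ and $\cu\le B(a)$. For every $a\in(0,1)$ there is a problem with $h_\alpha(y_0)\to a$, $\cl=\Phi^{-1}(a)$ and $\cu=B(a)$.}

{\bf Proof.} By \eqref{triv}, $\Theta(c,c,\al)=\al$ for $\al\ge c$, so (a) follows from Theorem 2. In (b), Theorem 2 gives $\cl\le a\le\Phi(\cl)$ and $\Theta(0,\cu,a)\le\Theta(\cl,\cu,a)\le a$. Hence $\cu\le B(a)$ by Proposition 3. By \eqref{free} and Propositions 2 and 3, the quadruple $(\Phi^{-1}(a),B(a),a,a)$ satisfies \eqref{range}. \hf

The last result does not assume \eqref{norm}.

{\bf Corollary 2.} {\em Let all the functions $V_T(\cdot)$ and $h_\alpha(\cdot)$ be continuous, let $M=\max_Gg$, and suppose that $V_T(y_0)\to c$ and $h_\alpha(y_0)\to a\ne c$. Then
\begin{equation}\label{ratio}
c<M,\qquad \frac1e<\frac{M-a}{M-c}<1,
\end{equation}
and
\begin{equation}\label{gap}
k^*(y_0)-d^*(y_0)\ge(a-c)+(M-c)\frac{x}{1-x},
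\end{equation}
where $x\in(0,1)$ is the solution of $x^{x/(1-x)}=(M-a)/(M-c)$. For any $c,a,M$ satisfying \eqref{ratio} there is such a problem with equality in \eqref{gap}.}

{\bf Proof.} Write $d=d^*(y_0)$. Since $a\ne c$, we have $d<M$. The cost $(g-d)/(M-d)$ satisfies \eqref{norm}. Denote its limits by $c'$ and $a'$. By Corollary 1, $c'<a'\le\Phi(c')$. Therefore $0<c'<1$ and
$$
1>\frac{M-a}{M-c}=\frac{1-a'}{1-c'}\ge(c')^{c'/(1-c')}>\frac1e.
$$
This proves \eqref{ratio} and shows that $c'\ge x$. Hence
$$
c-d=(M-c)\frac{c'}{1-c'}\ge(M-c)\frac{x}{1-x}.
$$
Since $k^*(y_0)\ge a$ by \eqref{bgs}, we obtain \eqref{gap}. For equality, apply Theorem 2(b) with $\cl=\cu=x$ and $\al=\au=k=\Phi(x)$, and compose the cost with the affine map that takes $x$ to $c$ and $1$ to $M$. \hf

We conclude with three remarks.

For $c=a=0$ the profile \eqref{L} is the least element of $\cK(0,b,0)$, and its Abel mean is $1-A_{P_{1-b}}$. So $\Theta(0,b,0)=1-\Phi(1-b)$, and under \eqref{norm} the two upper limits alone fill the region $1-\Phi(1-\cu)\le\au\le\Phi(\cu)$. Each of the differences $\al-\cl$, $\au-\cu$ and $\cu-\au$ therefore has the same largest possible value, $\max_c(\Phi(c)-c)\approx0.2823$.

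Proposition 5 uses no dynamics. The expected accumulated cost of a policy is a profile whenever the running cost lies in $[0,1]$. Hence \eqref{range} also holds for stochastic and continuous time control problems with such costs.

The two maps in \eqref{model} cannot be replaced by one. Every orbit of a single increasing map of a compact interval converges, and then the four limits coincide.

\section{Appendix}

We use two forms of Descartes' rule of signs (see \cite[Part V, Chapter 1]{PS}). Zeros are counted with multiplicity.

(D1) A nontrivial linear combination of $n$ distinct real exponentials $e^{-\la t_i}$ has at most $n-1$ real zeros $\la$.

(D2) If $H\not\equiv0$ is continuous on $[0,\infty)$, grows at most linearly and changes sign at most $n$ times, then $\int_0^\infty e^{-\la t}H(t)\,dt$ has at most $n$ zeros $\la>0$.

A {\em two-gap profile} with switching times $0<t_1<t_2<t_3<t_4<\infty$ has slope $0$ on the gaps $(t_1,t_2)$ and $(t_3,t_4)$, and slope $1$ elsewhere. Its Abel mean is $1+\sum_{i=1}^4(-1)^ie^{-\la t_i}$. The {\em level} of a gap is the value of the profile on it.

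{\bf Proof of Proposition 2.} Let $F$ be the two-gap profile with switching times $t_i$. System \eqref{mom} says that $A_F-a$ has a zero of order at least four at $\la=1$. Equivalently, $\ph=F'$ satisfies
\begin{equation}\label{orth}
\int_0^\infty t^j\big(\ph(t)-a\big)e^{-t}\,dt=0,\qquad j=0,1,2,3.
\end{equation}
This is a Markov moment problem \cite{KrN}, and we include the usual argument.

Let $\cM\subset\R^5$ be the set of vectors $\big(\int_0^\infty t^j\ph e^{-t}dt\big)_{j=0}^4$ with $\ph$ measurable and $0\le\ph\le1$. It is convex, and it is compact by weak$^*$ compactness. For a nonzero polynomial $Q$, the integral $\int_0^\infty Q\ph e^{-t}dt$ is maximized only by the indicator of $\{Q>0\}$, up to null sets. Hence the point of $\cM$ given by $\ph\equiv a$ lies on no supporting hyperplane and is interior. Increase its last coordinate until the boundary of $\cM$ is reached. An outer normal at that boundary point has a positive last coordinate. So the point is given by exactly one $\ph$, the indicator of $\{Q>0\}$ for a monic quartic $Q$. By \eqref{orth}, $\ph-a$ changes sign at least four times. Thus $Q$ has four distinct positive roots, and they solve \eqref{mom}.

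Conversely, for any solution of \eqref{mom}, $F'$ is the indicator of the set where $\prod_i(t-t_i)>0$. It therefore has the largest fourth moment among the functions $0\le\ph\le1$ satisfying \eqref{orth}, and gives the same boundary point. This proves uniqueness.

By (D2), $F(t)-at$ changes sign at least four times. This function starts at $0$ and is alternately increasing and decreasing on the five intervals determined by the $t_i$. Hence it is positive at $t_3$. Since $B(a)=F(t_3)/t_3$, we get $a<B(a)<1$. \hf

{\bf Proof of Proposition 3.} Write $B=B(a)$, and let $L$ be given by \eqref{L} with $c=0$ and $b=B$. Let $Z$ be the two-gap profile from the preceding proof, dilated so that its third switching time is $1$. Its first gap has length $1-B$ and its second gap has level $B$, so $Z$ is of the form $L_{p,r}$. The function $A_Z-a$ has a zero of order four at some $\la^*>0$. By (D1) it has no other zeros, and hence $A_Z(\la)>a$ for $\la\ne\la^*$.

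{\em Necessity.} Suppose that $b>B$ and $\Theta(0,b,a)=a$. By \eqref{ThetaK} there is $F\in\cK(0,b,a)$ with $A_F(\la^*)=a$. We have $F\ge L$, and $\la^*$ minimizes both $A_F$ and $A_Z$. Proposition 1(b) gives $a\le A_F\le A_Z$, so $A_Z-A_F$ has a zero of order at least four at $\la^*$. But $Z-F$ is nonzero at $t=1$ and changes sign at most twice by Proposition 1(a). This contradicts (D2).

{\em Sufficiency.} By monotonicity it is enough to take $b=B$. Put $\cK=\cK(0,B,a)$, and suppose that $\min_{F\in\cK}A_F(\la)>a$ for some $\la$. By Proposition 1(c), there is a minimizer of the form $F=L_{p,r}$.

Since $A_F(\la)\le A_Z(\la)<1$, we have $p<\infty$ and $r>0$. If $p=0$, then $F$ vanishes near $0$, and if $r=\infty$, then $F$ is bounded. Both cases contradict $A_F\ge a$. So $F$ has slope $1$ near $0$ and near $\infty$, and $A_F(\mu)\to1$ as $\mu\to0$ and as $\mu\to\infty$.

{\em Step 1. The function $A_F$ takes the value $a$ on both sides of $\la$.} Suppose that $A_F>a$ on $[\la,\infty)$. Then there are $\mu_0\in(0,\la)$ and $\delta\in(0,1)$ such that $A_F\ge a+\delta$ on $[\mu_0,\infty)$. By continuity, choose $r'$ so that $\tilde F=L_{0,r'}$ satisfies $A_{\tilde F}(\mu_0)=A_F(\mu_0)$. This number is less than $1$, so $r'>0$. Thus $\tilde F$ vanishes near $0$, and $\tilde F\ne F$. By Proposition 1(a), $\tilde F-F$ is nonpositive up to some finite time $\tau$ and nonnegative afterwards. Hence
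$$
\mu\mapsto\int_0^\infty e^{\mu(\tau-t)}\big(\tilde F(t)-F(t)\big)\,dt
$$
is strictly decreasing, and it vanishes at $\mu_0$. Therefore $A_{\tilde F}\ge A_F$ on $(0,\mu_0]$ and $A_{\tilde F}(\la)<A_F(\la)$. The profile $(1-\delta)F+\delta\tilde F$ then belongs to $\cK$ and has a smaller Abel mean at $\la$ than $F$, a contradiction.

If $A_F>a$ on $(0,\la]$, the same argument works with $\mu_0>\la$ and $\tilde F=L_{p',\infty}$. In this case $\tilde F$ is bounded, so it differs from $F$, and the displayed function is strictly increasing.

Thus $A_F-a\ge0$ has zeros $\mu_1<\la<\mu_2$, each of order at least two. The profile
$$
F(t)=\max\{\min(t,p),\ \min(t-1+B,\,B),\ t-r\}
$$
has slopes $0$ and $1$ and at most two gaps. By (D1) it has exactly two gaps, both zeros have order exactly two, and there are no other zeros. In particular, $p<B$ and $r>1-B$, since otherwise $F=E_{p,r}$. So the first gap of $F$ has length $1-B$ and its second gap has level $B$, just as for $Z$.

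{\em Step 2. Comparison of two-gap profiles.} Let $X$ and $\tilde X$ be two-gap profiles with switching times $\tau_i$ and $\tilde\tau_i$. We claim that $X-\tilde X$ changes sign at most three times. We also claim that, if its successive signs are $+,-,+,-$, then $X$ has a longer first gap and a higher second gap than $\tilde X$.

Indeed, $X-\tilde X$ vanishes at $0$, is nonincreasing on the gaps of $X$ and is nondecreasing elsewhere. So every component of $\{X<\tilde X\}$ contains $\tau_2$ or $\tau_4$. Likewise, every component of $\{X>\tilde X\}$ contains $\tilde\tau_2$ or $\tilde\tau_4$. This proves the first claim. If the signs are $+,-,+,-$, they are taken at the points $\tilde\tau_2<\tau_2<\tilde\tau_4<\tau_4$. Then
$$
\tau_2-\tau_1=\tau_2-X(\tau_2)>\tau_2-\tilde X(\tau_2)\ge\tilde\tau_2-\tilde X(\tilde\tau_2)=\tilde\tau_2-\tilde\tau_1
$$
and $X(\tau_4)\ge X(\tilde\tau_4)>\tilde X(\tilde\tau_4)$, as claimed.

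{\em Step 3. Every position of $\la^*$ is impossible.} First let $\mu_1<\la^*<\mu_2$. Then $A_F-A_Z$ is negative at $\mu_1$ and $\mu_2$ and positive at $\la^*$. By (D2), $F-Z$ changes sign at least twice. However, $F=L_{p,r}$ and $Z=L_{p',r'}$ for some $p',r'$, and the difference of two such profiles changes sign at most once. To see this, assume by symmetry that $p\ge p'$. If $r\le r'$, then $E_{p,r}\ge E_{p',r'}$. If $r>r'$, this inequality holds for $t\le p+r'$ and is reversed for $t\ge p+r'$. Taking the maximum with $L$ preserves these inequalities.

Next let $\la^*\ge\mu_2$, and put $\sigma=\la^*/\mu_2\ge1$. The only zero of $A_{Z^\sigma}-a$ is $\mu_2$, and it has order four. Hence $\Delta=A_F-A_{Z^\sigma}$ has a double zero at $\mu_2$, is positive at nearby points, and is negative at $\mu_1$. This accounts for three zeros. By Step 2 and (D2), $\Delta$ has no others, and $F-Z^\sigma$ changes sign exactly three times. In particular, $\Delta(\mu)>0$ for large $\mu$, so the first sign of the piecewise linear function $F-Z^\sigma$ is $+$. Comparing the levels of the second gaps by Step 2, we get $B>\sigma B$, which is false.

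Finally, let $\la^*\le\mu_1$, and put $\sigma=\la^*/\mu_1\le1$. Now $\Delta=A_F-A_{Z^\sigma}$ has a double zero at $\mu_1$, is positive at nearby points, and is negative at $\mu_2$. As before, it has exactly three zeros, so it is negative for large $\mu$, and the signs of $Z^\sigma-F$ are $+,-,+,-$. Comparing the lengths of the first gaps, we get $\sigma(1-B)>1-B$, which is also false.

Hence $\min_{F\in\cK}A_F(\la)=a$ for every $\la>0$, that is, $\Theta(0,B,a)=a$. \hf

\begin{thebibliography}{99}

\bibitem{AP} J. M. Abdou and N. Pnevmatikos, Correction to: Asymptotic Value in Frequency-Dependent Games with Separable Payoffs: A Differential Approach, arXiv:2612.44963.

\bibitem{AGG} K. Avrachenkov, V. Gaitsgory and L. Gamertsfelder, LP Based Upper and Lower Bounds for Ces\`aro and Abel Limits of the Optimal Values in Problems of Control of Stochastic Discrete Time Systems, arXiv:2010.15375.

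\bibitem{BFZ} C. J. Bishop, E. A. Feinberg and J. Zhang, Examples Concerning Abel and Ces\`aro Limits, arXiv:1310.2482.

\bibitem{BGS} V. Borkar, V. Gaitsgory and I. Shvartsman, LP Formulations of Discrete Time Long-Run Average Optimal Control Problems: The Non-Ergodic Case, {\it SIAM J. Control Optim.}, 57:3 (2019), pp. 1783--1817; arXiv:1812.04790.

\bibitem{GS} V. Gaitsgory and I. Shvartsman, Linear Programming Estimates for Ces\`aro and Abel Limits of Optimal Values in Optimal Control Problems, arXiv:2012.00971.

\bibitem{HL} G. H. Hardy and J. E. Littlewood, Tauberian Theorems Concerning Power Series and Dirichlet's Series Whose Coefficients Are Positive, {\it Proc. London Math. Soc.}, 13 (1914), pp. 174--191.

\bibitem{KN} S. Karlin and A. Novikoff, Generalized Convex Inequalities, {\it Pacific J. Math.}, 13 (1963), pp. 1251--1279.

\bibitem{Kh} D. Khlopin, Tauberian Theorem for Value Functions, {\it Dynamic Games and Applications}, 8 (2018), pp. 401--422.

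\bibitem{KrN} M. G. Krein and A. A. Nudelman, The Markov Moment Problem and Extremal Problems, American Mathematical Society, Providence, 1977.

\bibitem{LS} E. Lehrer and S. Sorin, A Uniform Tauberian Theorem in Dynamic Programming, {\it Mathematics of Operations Research}, 17:2 (1992), pp. 303--307.

\bibitem{MS} D. Monderer and S. Sorin, Asymptotic Properties in Dynamic Programming, {\it International Journal of Game Theory}, 22 (1993), pp. 1--11.

\bibitem{OV} M. Oliu-Barton and G. Vigeral, A Uniform Tauberian Theorem in Optimal Control, {\it Annals of the International Society of Dynamic Games}, 12 (2013), pp. 199--215; arXiv:1004.4174.

\bibitem{PS} G. P\'olya and G. Szeg\H{o}, Problems and Theorems in Analysis II, Springer, Berlin, 1976.

\bibitem{QR} M. Quincampoix and J. Renault, On the Existence of a Limit Value in Some Nonexpansive Optimal Control Problems, {\it SIAM J. Control Optim.}, 49 (2011), pp. 2118--2132.

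\bibitem{S} I. Shvartsman, Lack of Equality between Abel and Ces\`aro Limits in Discrete Optimal Control and the Implied Duality Gap, arXiv:2010.14676.

\bibitem{Z} B. Ziliotto, A Tauberian Theorem for Nonexpansive Operators and Applications to Zero-Sum Stochastic Games, {\it Mathematics of Operations Research}, 41:4 (2016), pp. 1522--1534.

\end{thebibliography}
\end{document}
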